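\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\wick}[1]{\mathopen{:}\,#1\,\mathclose{:}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\score}{\mathrm{score}}
\newcommand{\F}{\mathrm{F}}
\DeclareMathOperator{\aut}{aut}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\cyc}{cyc}
\DeclareMathOperator{\polylog}{polylog}

\title{High-Dimensional Procrustes Matching\\ via Wick-Ordered Tree Counts}
\author{Claude}
\date{Autonomous unpublished manuscript}

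\begin{document}
\maketitle

\begin{abstract}
Two clouds of $n$ Gaussian points in $\R^d$ are $\rho$-correlated up to an unknown permutation and an unknown rotation. Niu, Schramm and Xu proved that the permutation can be recovered exactly in polynomial time if $d\ge\polylog(n)$ and $\rho^2>\sqrt\alpha$, with $\alpha\approx0.338$ denoting Otter's constant.

We give a short proof of their theorem. We count trees with $O(\log\log n)$ edges, weighted by Wick products of inner products. These counts are invariant under rotation. Their covariances are bounded by one chi-square moment, and the variance bound comes from a Cauchy--Schwarz argument that uses only symmetry and connectivity. The proof needs no Weingarten calculus, no enumeration of overlapping trees, and no second stage to correct errors.

The algorithm runs in time $n^2d\polylog(n)$. With other connected graphs in place of trees, the same proof gives a polynomial-time algorithm for every constant $\rho>0$.
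\end{abstract}

\section{Introduction}

Two embeddings of the same objects, such as word vectors trained on different corpora, usually list the objects in different orders and use different coordinate systems. To combine them, one has to find the correspondence without knowing the change of coordinates.

\emph{Procrustes matching} is the Gaussian model of this task. The data are matrices $X,Y\in\R^{n\times d}$ whose rows satisfy
\begin{equation}\label{eq:model}
Y_j=\rho\,QX_{\pi(j)}+\sqrt{1-\rho^2}\,Z_j,\qquad j\in[n].
\end{equation}
Here $X_1,\dots,X_n,Z_1,\dots,Z_n$ are independent $\mathcal N(0,I_d)$ vectors and $\rho\in[0,1]$. The permutation $\pi$ and the orthogonal matrix $Q$ are unknown, and we want to find $\pi$. Our bounds are uniform over fixed $\pi$ and $Q$, so they also hold when these are drawn at random.

If $\pi$ is given, a singular value decomposition fits $Q$~\cite{Sch66}. If $Q$ is given, finding $\pi$ is a linear assignment problem~\cite{DCK19}. With both unknown and $d=o(\log n)$, the statistical thresholds were found in~\cite{WWXY22}, and a spectral algorithm was analyzed in~\cite{GL24}. For $d\gg\log n$, the first guarantees needed $\rho\to1$~\cite{EGMM24}. Niu, Schramm and Xu~\cite{NSX26} then reached constant correlation in polynomial time. This paper gives a simpler proof of their main theorem, which we state with the running time that our proof yields. Throughout, $\alpha\approx0.338$ is Otter's constant~\cite{Ott48}.

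\begin{theorem}[{cf.\ \cite[Theorem 1.1]{NSX26}}]\label{thm:main}
For every $\epsilon>0$ there are a constant $C$ and a randomized algorithm with the following property. If $\rho^4\ge\alpha+\epsilon$ and $d\ge(\log n)^C$, the algorithm outputs $\pi$ with probability $1-o(1)$, using $O(n^2d(\log n)^C)$ arithmetic operations.
\end{theorem}

The algorithm of~\cite{NSX26} is also randomized. Its time bound is $O(n^{C'}d)$, with $C'\to\infty$ as $\epsilon\to0$. That paper also contains information-theoretic and low-degree results, which we do not revisit; see~\cite{WH26} for later work on the statistical thresholds.

The closest later work on algorithms is by Huang, Jiao, Li and Li~\cite{HJLL26}. They match spherical random geometric graphs at every constant correlation when $d\ge\polylog(n)$, as Ding and Li~\cite{DL22} had done for Gaussian matrices with independent entries. Their model differs from \eqref{eq:model} and has the added difficulty that only one bit of each inner product is observed. Our proof gives the counterpart of their result for \eqref{eq:model} with little extra work.

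\begin{theorem}\label{thm:all}
For every fixed $\rho\in(0,1]$ there are a constant $C$ and a randomized algorithm, running in time polynomial in $n$ and $d$, that outputs $\pi$ with probability $1-o(1)$ whenever $d\ge(\log n)^C$.
\end{theorem}

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
 & \cite{NSX26} & \cite{HJLL26} & This paper\\
\midrule
Model & \eqref{eq:model} & geometric graphs & \eqref{eq:model}\\
Graphs counted & wide trees & paths joined to seeds & all rooted trees\\
Their size & $\Theta(\log n)$ & $\Theta(\log\log n)$ & $\Theta(\log\log n)$\\
Moment bounds & Weingarten calculus, & overlap counts, & chi-square moment,\\
 & unions of four trees & two regimes of $d$ & Cauchy--Schwarz\\
After scoring & seeded matching & selection, refinement & take the best score\\
\bottomrule
\end{tabular}
\caption{The proof of Theorem~\ref{thm:main} and the two closest arguments.}
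\end{table}

\subsection{Key Challenges and New Ideas}

We keep the plan of~\cite{NSX26}, which builds on~\cite{BCLSS19,MWXY23}. Each point receives a signature of subgraph counts, signatures are compared by inner products, and the counts are approximated by color coding~\cite{AYZ95,HS17}. Three difficulties account for most of the length of the proof in~\cite{NSX26}.

\paragraph{The rotation.} To decorrelate different trees, \cite{NSX26} requires distinct edges of a tree to use distinct coordinates of $\R^d$. The counts then depend on the basis, and $Q$ has to be integrated out by Weingarten calculus. We decorrelate by Wick ordering, which commutes with rotations, so we may take $Q=I_d$. These polynomials, and the formula for their covariances as a sum over matchings, are those of Jones and Potechin~\cite{JP22}. Related near-orthogonality estimates appear in~\cite{KMW24}, and \cite{HJLL26} uses a cubic spherical harmonic for the same purpose.

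\paragraph{The union bound.} To control $n^2$ pairs by Chebyshev's inequality, \cite{NSX26} uses specially shaped trees of size $\Theta(\log n)$. Like~\cite{HJLL26}, we instead view a score as a bilinear form in the two points being compared, conditionally on other points. Such a form has exponential tails, so size $\Theta(\log\log n)$ suffices. In~\cite{HJLL26} the conditioning is on a reserved part of the data. We condition on all points but two, and so match every point in one pass.

\paragraph{The variance.} The matrix of this bilinear form must have a large trace and a small Frobenius norm. Proving this involves fourth moments of the counts, which are usually bounded by classifying how four graphs can overlap. Our main simplification is Lemma~\ref{lem:flat}, a short operator norm bound that replaces this classification and covers $d\le n$ and $d\ge n$ together. Bounding fourth moments through tensor contractions is a standard method~\cite{NP05}, and the role of connectivity is familiar from normal limits for subgraph counts~\cite{Jan94}. The point here is that the resulting bound is exponential, rather than factorial, in the number of edges. This is what allows polylogarithmic $d$.

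\subsection{Notation and Organization}

We use $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_\F$ for the Frobenius norm of a matrix or tensor. Isomorphisms of rooted graphs preserve the root, and $\aut(H)$ counts the automorphisms of $H$. We assume that $n$ is large. ``With high probability'' means with probability $1-o(1)$ as $n\to\infty$, uniformly over the allowed $d$.

Section~\ref{sec:main} defines the algorithm and states its guarantees. Section~\ref{sec:stat} derives the separation of the scores from a mean bound and a variance bound, which are proved in Sections~\ref{sec:mean} and~\ref{sec:var}. Section~\ref{sec:color} computes the scores, and Section~\ref{sec:all} proves Theorem~\ref{thm:all}.

\section{Main Results}\label{sec:main}

\subsection{Wick Products}

The \emph{Wick ordering} of a polynomial $P$ in variables $(t_e)$ is $\wick{P}=e^{-\Delta/2}P$, where $\Delta$ is the Laplacian. It replaces each power $t_e^k$ by the monic Hermite polynomial $\mathrm{He}_k(t_e)$, and we apply it to vectors coordinatewise. It commutes with orthogonal changes of variables, is multiplicative over factors in disjoint sets of variables, and satisfies
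\begin{equation}\label{eq:rec}
\wick{t_eP}=t_e\,\wick{P}-\wick{\partial_eP}.
\end{equation}
At independent standard Gaussians it agrees with the usual Wick product, which is defined for all centered jointly Gaussian factors and is multilinear in them. We use three textbook facts.

\paragraph{Wick's formula \cite[Chapter 3]{Jan97}.} Wick products of different degrees are orthogonal, and for centered jointly Gaussian variables,
\begin{equation}\label{eq:wick}
\E\big[\wick{\xi_1\cdots\xi_p}\;\wick{\eta_1\cdots\eta_p}\big]=\sum_{\sigma\in\mathfrak S_p}\prod_{k=1}^p\E[\xi_k\eta_{\sigma(k)}].
\end{equation}

\paragraph{The product formula \cite[Proposition 1.1.3]{Nua06}.} For a standard Gaussian vector $\xi$ and a tensor $f$ of order $p$, put $I_p(f)=\sum f(e_1,\dots,e_p)\wick{\xi_{e_1}\cdots\xi_{e_p}}$. By \eqref{eq:wick}, $\E I_p(f)^2\le p!\|f\|_\F^2$, with equality if $f$ is symmetric. For symmetric $f$ and $g$,
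\begin{equation}\label{eq:prod}
I_p(f)I_p(g)=\sum_{r=0}^p r!\binom pr^2I_{2p-2r}(f\otimes_rg),
\end{equation}
where $f\otimes_rg$ contracts the first $r$ indices of $f$ with the first $r$ indices of $g$.

\paragraph{Hypercontractivity \cite[Chapter 5]{Jan97}.} A polynomial $P$ of degree at most $k$ in Gaussian variables satisfies $\|P\|_{L^q}\le(q-1)^{k/2}\|P\|_{L^2}$ for $q\ge2$. This extends to vector-valued $P$ by the triangle inequality for $\sum_aP_a^2$ in $L^{q/2}$. Markov's inequality with $q=3\log n$ then gives
\begin{equation}\label{eq:tail}
\mathbb P\Big\{\|P\|>e\,(3\log n)^{k/2}\sqrt{\E\|P\|^2}\Big\}\le n^{-3}.
\end{equation}
The factor $e(3\log n)^{k/2}$ is $n^{o(1)}$ when $k=O(\log\log n)$.

\subsection{Matching Algorithm}

Let $\cH$ be a family of $m$ pairwise non-isomorphic connected rooted simple graphs, each with vertex set $[N]$, root $1$, and $K$ edges. Note that $N\le K+1$. Let $\Phi$ be the set of injections $[N]\to[n]$. For $H\in\cH$ and $\phi\in\Phi$, define the $\R^d$-valued polynomial
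\[
P_{H,\phi}(X)=c_H\;\wick{X_{\phi(1)}\prod_{vw\in E(H)}\ip{X_{\phi(v)}}{X_{\phi(w)}}},
\qquad c_H=\big(|\Phi|\,d^{K+1}\aut(H)\big)^{-1/2}.
\]
Its degree is $p=2K+1$. The signature of point $i$ counts the copies of each $H$ attached to $i$ by an edge at the root, and the score compares two signatures:
\[
s_H(X,i)=\sum_{\phi\text{ avoiding }i}\ip{X_i}{P_{H,\phi}(X)},
\qquad
\score_{ij}=\sum_{H\in\cH}s_H(X,i)\,s_H(Y,j).
\]
The algorithm computes approximations $\widehat\score_{ij}$ as in Section~\ref{sec:color} and returns
\begin{equation}\label{eq:alg}
\widehat\pi(j)=\operatorname*{arg\,max}_{i\in[n]}\ \widehat\score_{ij}.
\end{equation}

\subsection{Small Trees}

The analysis asks only that the graphs be small and that there be enough of them.

\begin{definition}\label{def:rich}
The family $\cH=\cH_n$ is \emph{rich} if, for a constant $C_0$,
\[
K\le C_0\log\log n,\qquad m\le(\log n)^{C_0},\qquad m\rho^{4K+4}\ge\log^3n.
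\]
\end{definition}

By Otter's theorem~\cite{Ott48}, there are $(\alpha+o(1))^{-K}$ isomorphism classes of rooted trees with $K$ edges. Let $\mathcal T$ contain one tree from each class, where
\[
K=\left\lceil\frac{4\log\log n}{\log(1+\epsilon/\alpha)}\right\rceil .
\]
If $\rho^4\ge\alpha+\epsilon$, then $|\mathcal T|\rho^{4K+4}\ge(1+\epsilon/\alpha+o(1))^K=(\log n)^{4+o(1)}$. Thus $\mathcal T$ is rich, with $C_0$ depending only on $\epsilon$. This is the only use of $\alpha$.

\subsection{Performance Guarantees}

Put $\nu=m\rho^{2K+2}$. For a rich family, $\nu\ge\sqrt m\,\log^{3/2}n$.

\begin{theorem}\label{thm:sep}
Let $\cH$ be rich. There is a constant $C$, depending only on $C_0$, such that if $d\ge(\log n)^C$, then with high probability
\[
\score_{ij}\ge2\nu/3\quad\text{whenever }i=\pi(j),\qquad
\score_{ij}\le\nu/3\quad\text{whenever }i\ne\pi(j).
\]
\end{theorem}

\begin{proposition}\label{prop:color}
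Under the same assumptions, $\max_{i,j}|\widehat\score_{ij}-\score_{ij}|\le1$ with high probability. For $\cH=\mathcal T$, all approximate scores can be computed in $n^2d\polylog(n)$ operations.
\end{proposition}

Since $\nu\to\infty$, these two statements show that \eqref{eq:alg} equals $\pi$ with high probability for every rich family. Taking $\cH=\mathcal T$ proves Theorem~\ref{thm:main}.

\section{Statistical Guarantees}\label{sec:stat}

Rotating all points of a cloud does not change their signatures, and permuting the points permutes the signatures. We may therefore assume that $\pi$ is the identity and $Q=I_d$, so that $Y=\rho X+\sqrt{1-\rho^2}\,Z$. Define
\[
u_H(X)=\sum_{\phi\in\Phi}P_{H,\phi}(X)\in\R^d,
\]
and let $U$ and $V$ be the $d\times m$ matrices with columns $u_H(X)$ and $u_H(Y)$. The next two propositions show that each matrix has nearly orthonormal columns, and that corresponding columns have inner product about $\rho^p$. They hold for every $\rho\in[0,1]$ and do not require $\cH$ to be rich.

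\begin{proposition}\label{prop:mean}
Let $d\ge2K(K+1)$ and $G=\E[U^\top U]$. Then $\E[U^\top V]=\rho^pG$, the diagonal entries of $G$ are at least $1$, and $\|G\|\le2$. Moreover, for every $H\in\cH$ and all real weights $\omega_\phi$,
\begin{equation}\label{eq:weights}
\E\Big\|\sum_{\phi\in\Phi}\omega_\phi P_{H,\phi}(X)\Big\|^2\le\frac2{|\Phi|}\sum_{\phi\in\Phi}\omega_\phi^2 .
\end{equation}
\end{proposition}

If the weights are supported on injections avoiding $i$, the vector in \eqref{eq:weights} is independent of $X_i$. In that case the same bound holds for the second moment of its inner product with $X_i$.

\begin{proposition}\label{prop:var}
Let $d\ge2K(K+1)$. Every entry of $U^\top U$, $V^\top V$ and $U^\top V$ has variance at most
\[
\delta=\frac{16p^3\,9^p}{\min\{n,d\}}.
\]
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
Both $m$ and $9^p$ are polylogarithmic in $n$. We can thus choose $C$ so that $d\ge2K(K+1)$ and $m^2\delta\to0$.

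\emph{Step 1: the matrix $W=UV^\top$.} By Proposition~\ref{prop:var}, each of $\E\|U^\top U-G\|_\F^2$, $\E\|V^\top V-G\|_\F^2$ and $\Var(\Tr U^\top V)$ is at most $m^2\delta=o(1)$. By Proposition~\ref{prop:mean} and Markov's inequality, with high probability
\begin{equation}\label{eq:W}
\|U\|^2,\|V\|^2\le3,\qquad \Tr W\ge\rho^pm-1,\qquad \|W\|_\F\le\sqrt m\,\|U\|\|V\|\le3\sqrt m .
\end{equation}

\emph{Step 2: removing two points.} For $i,j\in[n]$, possibly equal, let $u_H^{ij}$ be the sum of $P_{H,\phi}$ over the injections avoiding both $i$ and $j$. Put
\[
W^{ij}=\sum_{H\in\cH}u^{ij}_H(X)\,u^{ij}_H(Y)^\top .
\]
A given point is used by a fraction $N/n$ of the injections. Hence \eqref{eq:weights}, with weights in $\{0,1\}$, gives
\[
\E\|u_H(X)-u_H^{ij}(X)\|^2\le\frac{4N}n,\quad
\E\big(s_H(X,i)-\ip{X_i}{u_H^{ij}(X)}\big)^2\le\frac{2N}n,\quad
\E\,s_H(X,i)^2\le2 .
\]
Apply \eqref{eq:tail} to these $O(mn^2)$ polynomials of degree at most $p+1$. With high probability, for all $H,i,j$,
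\begin{equation}\label{eq:loo}
\|u_H(X)-u_H^{ij}(X)\|\le n^{-1/3},\quad
|s_H(X,i)-\ip{X_i}{u_H^{ij}(X)}|\le n^{-1/3},\quad
|s_H(X,i)|\le n^{1/10},
\end{equation}
and likewise for $Y$. Now sum over the $m=n^{o(1)}$ graphs, using $\|u_H\|\le\sqrt3$ from \eqref{eq:W}. Uniformly in $i$ and $j$,
\begin{equation}\label{eq:close}
|\score_{ij}-X_i^\top W^{ij}Y_j|+\|W-W^{ij}\|_\F+|\Tr(W-W^{ij})|\le n^{-1/5}.
\end{equation}

\emph{Step 3: a quadratic form.} For a fixed matrix $M$, the variable $X_i^\top MY_j$ has mean $\rho\ind{i=j}\Tr M$ and variance $\|M\|_\F^2+\rho^2\ind{i=j}\Tr(M^2)\le2\|M\|_\F^2$. The matrix $W^{ij}$ is independent of $(X_i,Y_j)$, so we may condition on it and use \eqref{eq:tail} with $k=2$. With probability at least $1-1/n$, for all $i,j$,
\[
\big|X_i^\top W^{ij}Y_j-\rho\ind{i=j}\Tr W^{ij}\big|\le12\,\|W^{ij}\|_\F\log n .
\]
Together with \eqref{eq:W} and \eqref{eq:close}, this yields
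\[
\max_{i,j}\big|\score_{ij}-\rho\ind{i=j}\Tr W\big|\le37\sqrt m\log n=o(\nu).
\]
Finally, $\rho\Tr W\ge\rho^{p+1}m-1=\nu-1$.
\end{proof}

\section{Mean Calculation}\label{sec:mean}

We first write $P_{H,\phi}$ in coordinates. Form $H^*$ from $H$ by joining the root to a new vertex $*$. Let $\Omega_H$ be the set of the $2K+2$ half-edges of $H^*$, let $v(h)$ be the vertex of a half-edge $h$, and let $h_*$ be the half-edge at $*$. The edges of $H^*$ form a perfect matching $\mu_H$ of $\Omega_H$. Expanding the inner products gives, for $a\in[d]$,
\begin{equation}\label{eq:coord}
P_{H,\phi}(X)_a=c_H\sum_\lambda\ \wick{\prod_{h\ne h_*}X_{\phi(v(h)),\,\lambda(h)}},
\end{equation}
where $\lambda\colon\Omega_H\to[d]$ ranges over the maps that are constant on each pair of $\mu_H$ and have $\lambda(h_*)=a$.

For perfect matchings $\mu,\mu'$ of $\Omega_H$, let $\cyc(\mu,\mu')$ be the number of connected components of their union. Exactly $d^{\cyc(\mu,\mu')}$ maps $\Omega_H\to[d]$ are constant on the pairs of both. We will use the classical identity
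\begin{equation}\label{eq:chi}
\sum_\mu d^{\cyc(\mu_H,\mu)}=d(d+2)\cdots(d+2K),
\end{equation}
where the sum is over all perfect matchings of $\Omega_H$. Both sides equal $\E\|X_1\|^{2K+2}$: the left side is its expansion over Gaussian pairings, and the right side is the chi-square moment.

\begin{proof}[Proof of Proposition~\ref{prop:mean}]
We have $\E[X_{ia}Y_{jb}]=\rho\ind{i=j,\,a=b}$. So \eqref{eq:wick} and \eqref{eq:coord}, summed over $a$, give
\begin{equation}\label{eq:cov}
\E\ip{P_{H,\phi}(X)}{P_{H',\psi}(Y)}=\rho^p\,c_Hc_{H'}\sum_\beta d^{\cyc(\mu_H,\,\beta(\mu_{H'}))}.
\end{equation}
Here $\beta\colon\Omega_{H'}\to\Omega_H$ ranges over the bijections that send $h_*$ to $h_*$ and satisfy $\phi(v(\beta(h)))=\psi(v(h))$ for all other $h$. With $X$ in place of $Y$, the same formula holds without the factor $\rho^p$. Hence $\E[U^\top V]=\rho^pG$.

Fix $H$, $H'$ and $\phi$. We group the pairs $(\psi,\beta)$ by the matching $\mu=\beta(\mu_{H'})$. Let $H^*_\mu$ be the multigraph obtained by leaving each half-edge of $H^*$ at its vertex and joining the half-edges according to $\mu$. The pairs that yield $\mu$ correspond bijectively to the isomorphisms $\theta\colon(H')^*\to H^*_\mu$ fixing $*$. Indeed, every vertex carries a half-edge, so $\beta$ forces $\psi$ and $\phi$ to have the same image, and $\theta=\phi^{-1}\circ\psi$ is such an isomorphism. Conversely, $\theta$ determines $\psi=\phi\circ\theta$, and it determines $\beta$ because $(H')^*$ is simple.

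Write $\mu\sim H'$ if such an isomorphism exists; there are then exactly $\aut(H')$ of them. Summing over $\psi$ and $\phi$ gives
\[
G_{HH'}=\sqrt{\frac{\aut(H')}{\aut(H)}}\;B_{HH'},
\qquad\text{where}\qquad
B_{HH'}=d^{-K-1}\sum_{\mu\sim H'}d^{\cyc(\mu_H,\mu)} .
\]
The term $\mu=\mu_H$ shows that $G_{HH}\ge1$. Each $\mu$ satisfies $\mu\sim H'$ for at most one $H'\in\cH$. So by \eqref{eq:chi}, every row sum of the nonnegative matrix $B$ is at most
\[
\prod_{k=0}^K\Big(1+\frac{2k}d\Big)\le e^{K(K+1)/d}\le2 .
\]
The symmetric matrix $G$ is similar to $B$, and therefore $\|G\|\le2$.

For \eqref{eq:weights}, consider the symmetric $\Phi\times\Phi$ matrix with entries $\E\ip{P_{H,\phi}(X)}{P_{H,\psi}(X)}$. Its entries are nonnegative by \eqref{eq:cov} and add up to $G_{HH}\le2$. Its row sums are equal because the points are exchangeable. Its operator norm is therefore at most $2/|\Phi|$.
\end{proof}

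\section{Variance Calculation}\label{sec:var}

View an index $e=(i,b)$ of $X$ as an edge of the complete bipartite graph on $[n]\sqcup[d]$. Fix $H\in\cH$. Sum \eqref{eq:coord} over $\phi$ and symmetrize the coefficients, to write $u_H(X)_a=I_p(f_a)$ with $f_a$ symmetric. The array $f(a,e_1,\dots,e_p)=f_a(e_1,\dots,e_p)$ has two properties.
\begin{itemize}
\item \emph{Symmetry.} It is unchanged when the elements of $[n]$, or those of $[d]$, are relabeled.
\item \emph{Connectivity.} It vanishes unless $e_1,\dots,e_p$ form a connected multigraph containing the node $a\in[d]$. Indeed, the edges in a term of \eqref{eq:coord} are the image of a connected graph, namely $H^*$ with every edge subdivided and with $*$ deleted.
\end{itemize}
Let $f^{(r)}$ be this array written as a matrix, with rows indexed by $A=(a,e_1,\dots,e_r)$ and columns by $A'=(e_{r+1},\dots,e_p)$.

\begin{lemma}\label{lem:flat}
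For $0\le r<p$, we have $\|f^{(r)}\|^2\le4p^3\|f\|_\F^2/\min\{n,d\}$.
\end{lemma}

\begin{proof}
For a node $z\in[n]\sqcup[d]$, write $z\in A$ if $z$ is $a$ or an endpoint of an edge of $A$. Write $z\in A'$ if $z$ is an endpoint of an edge of $A'$. Each of $A$ and $A'$ contains at least one node, and at most $p$ nodes on each side of the bipartition. By connectivity, $f(A,A')\ne0$ only if $A$ and $A'$ share a node.

Let $M_z$ be the sum of $f(A,A')^2$ over all pairs with $z\in A'$. By symmetry, $M_z$ is constant on each side of the bipartition. Its sum over one side is at most $p\|f\|_\F^2$, so $M_z\le p\|f\|_\F^2/\min\{n,d\}$. For unit vectors $x$ and $y$, two applications of Cauchy--Schwarz give
\begin{align*}
|x^\top f^{(r)}y|
&\le\sum_z\ \sum_{A\ni z,\ A'\ni z}|f(A,A')\,x_A\,y_{A'}|\\
&\le\sum_z\sqrt{M_z}\,\Big(\sum_{A\ni z}x_A^2\Big)^{1/2}\Big(\sum_{A'\ni z}y_{A'}^2\Big)^{1/2}
\le2p\,\max_z\sqrt{M_z}.
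\end{align*}
The last step uses $\sum_z\sum_{A\ni z}x_A^2\le2p$ and the same bound for $y$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:var}]
It suffices to treat $U^\top V$, since $U^\top U$ is the case $\rho=1$ and $V^\top V$ has the same law as $U^\top U$.

Fix $H,H'\in\cH$, and take $I_p$ with respect to the standard Gaussian vector $\xi=(X,Z)$. Extend $f$ by zero to the indices of $Z$, which changes none of its norms. The entries of $Y$ are linear in $\xi$, so $u_{H'}(Y)_a=I_p(g_a)$ for symmetric tensors $g_a$. Define $g$ and $g^{(r)}$ as for $f$. By Proposition~\ref{prop:mean},
\[
p!\|f\|_\F^2=G_{HH}\le2,\qquad p!\|g\|_\F^2=G_{H'H'}\le2 .
\]
The tensor $\sum_af_a\otimes_rg_a$ has the same entries as the matrix $(f^{(r)})^\top g^{(r)}$. Summing \eqref{eq:prod} over $a$ thus gives
\[
\ip{u_H(X)}{u_{H'}(Y)}=\sum_{r=0}^pr!\binom pr^2I_{2p-2r}\big((f^{(r)})^\top g^{(r)}\big).
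\]
The term $r=p$ is constant, and the other terms are centered and orthogonal. By Lemma~\ref{lem:flat},
\begin{align*}
\Var\ip{u_H(X)}{u_{H'}(Y)}
&\le\sum_{r<p}(r!)^2\binom pr^4(2p-2r)!\;\|f^{(r)}\|^2\|g\|_\F^2\\
&\le\frac{16p^3}{\min\{n,d\}}\sum_{r<p}\binom pr^2\binom{2p-2r}{p-r}.
\end{align*}
The last sum is at most $\big(\sum_r\binom pr2^{p-r}\big)^2=9^p$.
\end{proof}

\section{Polynomial-Time Approximation via Color Coding}\label{sec:color}

Summing over $\Phi$ directly would take about $n^N$ steps. Our graphs are small enough for the simplest form of color coding, in which each point is assigned in advance to one vertex. For a coloring $\chi\colon[n]\to\{0,1,\dots,N\}$, let $u_H^\chi$ be the sum of $P_{H,\phi}$ over the maps $\phi$ with $\chi(\phi(v))=v$ for all $v\in[N]$. Such maps are automatically injective and avoid the points of color $0$.

Draw independent uniform colorings $\chi_1,\dots,\chi_n$, put $\Lambda=(N+1)^{N+1}=n^{o(1)}$, and define
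\[
\widehat s_H(X,i)=\frac\Lambda n\sum_{t=1}^n\ind{\chi_t(i)=0}\,\ip{X_i}{u_H^{\chi_t}(X)},
\qquad
\widehat\score_{ij}=\sum_{H\in\cH}\widehat s_H(X,i)\,\widehat s_H(Y,j).
\]

\begin{proof}[Proof of Proposition~\ref{prop:color}]
\emph{Accuracy.} We have
\[
\widehat s_H(X,i)=\sum_{\phi\text{ avoiding }i}\omega_{i,\phi}\ip{X_i}{P_{H,\phi}(X)},
\]
where $\omega_{i,\phi}$ is an average of $n$ independent $\{0,\Lambda\}$-valued variables of mean $1$. By Hoeffding's inequality, all these weights lie within $n^{-2/5}$ of $1$, except with probability at most $2n^{N+1}\exp(-2n^{1/5}/\Lambda^2)=o(1)$. Fix colorings for which they do. Then \eqref{eq:weights} gives
\[
\E\big(\widehat s_H(X,i)-s_H(X,i)\big)^2\le2n^{-4/5}.
\]
By \eqref{eq:tail}, with high probability $|\widehat s_H(X,i)-s_H(X,i)|\le n^{-1/3}$ for all $H$ and $i$, and likewise for $Y$. Since $|s_H|\le n^{1/10}$ by \eqref{eq:loo}, every score changes by $O(mn^{1/10-1/3})=o(1)$.

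\emph{Time complexity.} The trees in $\mathcal T$ and their automorphism counts can be listed by brute force in $K^{O(K)}=n^{o(1)}$ steps. Fix a tree $H$ and a coloring $\chi$. For $x,z_1,\dots,z_k\in\R^d$, let
\[
\Psi(x;z_1,\dots,z_k)=\wick{x\prod_{l=1}^k\ip x{z_l}},
\]
with Wick ordering in $x$ only. Working up from the leaves, give a vertex $v$ with children $v_1,\dots,v_k$ the vector
\[
\zeta_v=\sum_{i:\,\chi(i)=v}\Psi(X_i;\zeta_{v_1},\dots,\zeta_{v_k}).
\]
Wick ordering factors over the disjoint color classes, and $\Psi$ is multilinear in the $z_l$. Hence $u_H^\chi(X)=c_H\zeta_1$.

To evaluate $\Psi$, write $\Psi_S=\Psi(x;(z_l)_{l\in S})$ and $w_S=\wick{\prod_{l\in S}\ip x{z_l}}$ for $S\subseteq[k]$. By linearity and \eqref{eq:rec},
\[
w_\emptyset=1,\qquad w_S=\ip{z_l}{\Psi_{S\setminus\{l\}}}\ \text{ for any }l\in S,\qquad
\Psi_S=w_S\,x-\sum_{l\in S}w_{S\setminus\{l\}}\,z_l .
\]
This recursion takes $O(N2^Nd)=d\polylog(n)$ operations. For each of the $m$ trees and $n$ colorings, it is run at most once per point. Forming the scores takes $O(n^2m)$ more operations, so the total is $n^2d\polylog(n)$.
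\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{From Otter's Threshold to Any Constant Correlation}\label{sec:all}

We used trees only to get a rich family for which $u_H^\chi$ is easy to compute. For smaller $\rho$ we index the graphs by words over a large alphabet, as in~\cite{HJLL26}. Their letters are seed vertices, whose partners must be guessed. Ours are graphs of constant size.

\begin{proof}[Proof of Theorem~\ref{thm:all}]
For $\ell\ge7$, call a simple graph on $[\ell]$ a \emph{block} if it consists of the cycle $(1,2,\dots,\ell)$ and $2\ell$ further edges. The number $b$ of isomorphism classes of blocks satisfies
\[
b\ge\frac1{\ell!}\binom{\ell(\ell-3)/2}{2\ell}\ge\ell^{-\ell}\Big(\frac{\ell-3}4\Big)^{2\ell}\ge\Big(\frac\ell{64}\Big)^\ell .
\]
We can therefore fix a constant $\ell=\ell(\rho)$ with $b\rho^{4(3\ell+1)}\ge e$. Choose one block from each class, and let $L=\lceil3\log\log n\rceil$. For each sequence of $L$ chosen blocks, take their disjoint union, join vertex $1$ of each block to vertex $1$ of the next, and place the root at vertex $1$ of the first block.

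The joining edges are exactly the bridges, so the rooted graph determines the sequence. This gives $m=b^L$ pairwise non-isomorphic connected graphs with $N=\ell L$ and $K+1=(3\ell+1)L$. The family is rich, because $m\rho^{4K+4}\ge e^L\ge\log^3n$. By Theorem~\ref{thm:sep} and Proposition~\ref{prop:color}, the estimator \eqref{eq:alg} equals $\pi$ with high probability.

It remains to compute $u_H^\chi$. Place at each $v\in[N]$ the tensor $\sum_{i:\,\chi(i)=v}\wick{X_i^{\otimes k_v}}$, where $k_v\le\ell+1$ is the degree of $v$ in $H^*$. These tensors take $O(nd^{\ell+1})$ operations in total. By \eqref{eq:coord}, $u_H^\chi/c_H$ is their contraction along the edges of $H$. Summing over the indices of the $3\ell$ edges inside a block takes $O(d^{3\ell+2})$ operations and leaves a $d\times d$ matrix, or a vector for the last block. The product of these $L$ factors is $u_H^\chi/c_H$. The whole algorithm thus runs in time $n^2d^{O(\ell)}\polylog(n)$.
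\end{proof}

\end{document}
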